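# Minimax Posterior Contraction for Soft Partitioned Gaussian Processes on Pruned Spatial Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The soft partitioned Gaussian process of Luo, Sang, and Mallick cuts a random spanning tree of a spatial graph into clusters and places a Matérn process of smoothness $\nu$ on each. For a piecewise $\beta$-Hölder field on the unit square, its known contraction rate in total variation is slower than $n^{-1/4}$ and assumes a bound on the number of contiguous partitions. We show that this bound fails for both graphs for which it was stated.

We then prune either graph, using the locations alone. Suppose that the true boundaries have finite length in the covering sense, $\nu\ge\max(1,\beta)$, the hyperpriors have compact support, and each cluster is penalized by a factor $n^{-\kappa}$ with $\kappa>2$. On the pruned graph, the posterior contracts at the minimax rate $n^{-\beta/(2\beta+2)}$ when $\beta=\nu$. The same prior attains this rate up to a logarithmic factor for every $\beta<\nu$.

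For the unpruned graphs we obtain the exponent $\min(2\beta,\nu)/(4\nu+4)$, assuming well-connected regions, at most $\log n$ clusters, and a growing number of neighbors in the soft assignment. This exponent exceeds the earlier one but is not minimax.

**KEYWORDS:** Bayesian posterior concentration; Locally stationary models; Minimax rate; Nested dissection; Random spanning trees

## 1. Introduction

Partitioned Gaussian process (GP) models describe spatial fields that are smooth within subregions and may change abruptly between them. Kim, Mallick, and Holmes (2005) built the subregions from Voronoi cells, and Gramacy and Lee (2008) from binary trees. Luo, Sang, and Mallick (2023), hereafter LSM, introduced the soft partitioned GP (SPGP), in which the clusters come from cutting a random spanning tree. For a piecewise $\beta$-smooth truth and Matérn smoothness $\nu\ge\max(3,\beta)$, their Theorem 2 gives the total variation contraction rate

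$$
(\log n/n)^{\delta},\qquad \delta<\min\Big\{\frac{\beta}{8\nu+8-4\beta},\ \frac14-\frac1{2\lfloor\nu\rfloor}\Big\}. \tag{1}
$$

They attribute the gap from the minimax exponent $\beta/(2\beta+2)$ to the unknown partition.

Later theory has addressed related models. Huang and Sang (2025) and Huang, Peng, and Sang (2026) proved contraction rates for spanning tree partitions with separated, piecewise constant regression coefficients. Ma and Ma (2026) proved consistency of a treed GP for continuous functions. For a single stationary Matérn process and a globally smooth truth with $\beta\le\nu$, van der Vaart and van Zanten (2011) obtained the rate $n^{-\beta/(2\nu+2)}$. We know of no published improvement of (1) for the SPGP.

Two obstacles stand in the way. First, (1) assumes that the graph has few contiguous partitions, and we prove that this is false for the nearest neighbor and Delaunay graphs that the same theorem requires. Second, an unknown Lipschitz boundary cannot in general be located to within area $o(n^{-1/2})$ (Korostelev and Tsybakov 1993). The Hellinger rate is thus at best $n^{-1/4}$, and an argument that passes through a global Hellinger bound cannot do better.

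Our main contribution overcomes both obstacles on a spanning subgraph that is chosen from the locations. With a polynomial penalty per cluster and compactly supported hyperpriors, the posterior attains the minimax exponent for every $\beta\le\nu$, with no logarithmic loss at $\beta=\nu$ (Theorem 1). A second result keeps the unpruned graphs. It improves on (1) when the true regions are well connected, the number of clusters is at most $\log n$, and the soft assignment uses many neighbors (Theorem 2). Table 1 compares the exponents.

**Table 1.** Contraction exponents, ignoring logarithms. Each column holds under its own assumptions.

| | LSM (supremum) | Theorem 2 (unpruned) | Theorem 1 (pruned; minimax) |
|---|---|---|---|
| $\beta=1,\ \nu=3$ | 1/28 | 1/8 | 1/4 |
| $\beta=\nu=3$ | 1/12 | 3/16 | 3/8 |
| $\beta=\nu\to\infty$ | 1/4 | 1/4 | 1/2 |

Several ingredients come from earlier work. The pruning follows the nested dissection of George (1973), and Huang, Peng, and Sang (2026) also reduce a partition space with a tree adapted to nested partitions. Approximation on dyadic partitions is classical (Donoho 1997), and Ročková and Rousseau (2021) analyze partition posteriors locally in one dimension. The penalty is a complexity prior as in Castillo, Schmidt-Hieber, and van der Vaart (2015).

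Section 2 gives the model and the results, and Section 3 discusses their limits. All proofs appear in the supplementary sections that follow.

## 2. Soft Partitioned Gaussian Process Regressions on Pruned Graphs

### 2.1. Notations

Let $\mathcal D=[0,1]^2$, and let $\mathcal S=\{s_1,\dots,s_n\}\subset\mathcal D$ be the observed *sites*. As in the theory of LSM, these also serve as the reference knots. Let $\mathcal G$ be a connected graph on $\mathcal S$ that does not depend on the responses.

A partition is *contiguous* if every cluster induces a connected subgraph, and $\xi_n(k)$ is the number of contiguous partitions with $k$ clusters. A *bridge* is an edge whose removal disconnects $\mathcal G$. We write $\ell_Q$ for the side of a dyadic square $Q\subset\mathcal D$, $\varphi(\cdot\,;m,\tau^2)$ for the normal density, and $r_n=\sqrt{\log n/n}$. The constant $C$ may change from line to line and does not depend on $n$.

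### 2.2. The Model

The tree $\mathcal T$ is the minimum spanning tree of $\mathcal G$ under iid uniform edge weights. The number of clusters has prior

$$
\mathbb P(k=j)\propto(1-c)^j,\qquad 1\le j\le\bar k_n .
$$

A uniformly chosen set of $k-1$ edges is removed from $\mathcal T$, and $z_i$ labels the component containing $s_i$. Independently across clusters, cluster $j$ receives parameters $(\sigma_j^2,\phi_j,\tau_j^2)$ and a centered isotropic Matérn process $w_j$ with variance $\sigma_j^2$, range $\phi_j$, and smoothness $\nu$. Given these, the responses are independent with

$$
y_i\sim \mathrm N\{w_{z_i}(s_i),\tau_{z_i}^2\}.
$$

A new location $s$ takes the label of $s_i$ with probability $\alpha_i(s)$, which vanishes unless $s_i$ is among its $L$ nearest sites. The conditional density and the loss are

$$
p(y\mid s)=\sum_i\alpha_i(s)\,\varphi\{y;w_{z_i}(s),\tau_{z_i}^2\},\qquad
d_1(p,p^*)=\iint|p(y\mid s)-p^*(y\mid s)|\,p_s(s)\,dy\,ds ,
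$$

where $p^*$ is the true conditional density and $p_s$ is the design density.

*Assumption D.* The sites are iid with a density $p_s$ that is bounded away from zero and infinity on $\mathcal D$.

### 2.3. Spatial Graphs

Let $\gamma_n\asymp r_n$ exceed the longest edge of the Euclidean minimum spanning tree of $\mathcal S$. We call $\mathcal G$ *standard* if it joins all pairs of sites within distance $\gamma_n$, or if it is the Delaunay graph without its edges longer than $\gamma_n$. These are the two graphs in Assumption SD of LSM, and both are connected.

*Proposition 1.* Under Assumption D, a standard graph satisfies $\log\xi_n(2)\ge n/(C\log n)$ for all large $n$, almost surely.

Assumption SG of LSM requires $\log\xi_n(2)=O(n^{1-2\delta}\log^{2\delta}n)$. It is therefore incompatible with their Assumption SD for every $\delta>0$. Exponential growth of this kind is well known for lattices (see, e.g., Donnay and Kahle 2023).

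We now describe the graphs for our main theorem. Given a margin $\rho$, let $Q^+$ be the set of points of $\mathcal D$ within $\rho$ of $Q$. Let $Q^-$ be the set of points of $Q$ farther than $\rho$ from its four sides.

*Assumption N.* There are constants $C_N$ and $\eta\ge0$, and a dyadic $\ell_0\in[n^{-\eta}/2,1/2]$, such that the following holds with $\rho=C_Nr_n$, almost surely for all large $n$. Each dyadic square $Q$ with $\rho\le\ell_Q\le\ell_0$ has a set of sites $A_Q$ with these properties.

(N1) $\mathcal S\cap Q^-\subset A_Q\subset Q^+$, and exactly one edge joins $A_Q$ to its complement. Distinct squares of equal side have disjoint sets, and $A_{Q'}\subset A_Q$ if $Q'\subset Q$.

(N2) The subgraph induced on $A_Q$ has at most $n^{C_N}$ contiguous partitions into two clusters.

(N3) For each $u\in[\rho,1]$, removing at most $C_N(1+\ell_Q/u)^2$ bridges inside $A_Q$ splits it into pieces of diameter at most $C_Nu$.

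*Proposition 2.* Under Assumption D, for any $\eta\in[0,1/2)$ and any such $\ell_0$, a standard graph has a connected spanning subgraph that satisfies Assumption N and is constructed from the locations alone.

The construction keeps all edges within blocks of $O(\log n)$ sites, and all edges along a coarse network of spacing $\ell_0$. Elsewhere it joins blocks by single edges.

### 2.4. Theoretical Properties

We begin with the conditions on the truth and on the local priors.

*Assumption T.* There is a Borel partition $\mathcal D_1^*,\dots,\mathcal D_{k^*}^*$ of $\mathcal D$ such that $p^*(y\mid s)=\varphi\{y;w_a^*(s),\tau_a^{*2}\}$ on $\mathcal D_a^*$. Each $w_a^*$ has norm at most $C_T$ in the Hölder space $C^\beta(\mathcal D)$, where $\beta>0$. The union $\mathcal B^*$ of the boundaries of the regions, relative to $\mathcal D$, can be covered by $C_T/u$ discs of radius $u$ for every $u\in(0,1]$.

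The covering condition is the usual one for spanning tree models (Luo, Sang, and Mallick 2021; Huang and Sang 2025). We do not assume any lower bound on the size of a jump.

*Assumption P.* We have $\nu\ge\max(1,\beta)$. The prior on $(\sigma^2,\phi)$ has compact support in $(0,\infty)^2$. Independently, $\tau^2$ is supported on a compact interval in $(0,\infty)$ that contains every $\tau_a^{*2}$, and its density is bounded away from zero there.

Our main result is the following.

*Theorem 1 (Minimax contraction on pruned graphs).* Suppose that Assumptions D, T, P, and N hold with $\eta<1/(2\beta+2)-1/(2\nu+3)$. Let $\bar k_n=n$, $1-c=n^{-\kappa}$ for a fixed $\kappa>2$, and $L=O(\log n)$. Put

$$
\epsilon_n=\begin{cases}n^{-\beta/(2\beta+2)},&\beta=\nu,\\[2pt] (\log n/n)^{\beta/(2\beta+2)},&\beta<\nu.\end{cases}
$$

Then, for some constant $M$,

$$
\Pi_n\{d_1(p,p^*)>M\epsilon_n\mid \mathbf y,\mathcal S\}\to0\quad\text{almost surely.}
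$$

The convergence also holds in expectation, uniformly over truths with the same $\beta$ and $C_T$. Both conclusions remain valid under any other prior on the spanning trees of $\mathcal G$.

The value $\eta=0$ is always allowed, so the prior needs no knowledge of $\beta$ beyond $\beta\le\nu$.

The exponent cannot be improved. Assumption T includes single-region truths with a fixed variance. For these, $d_1$ is equivalent to the $L^1$ distance between mean functions, whose minimax rate is $n^{-\beta/(2\beta+2)}$ (Stone 1982). Uniformly faster contraction would yield a faster estimator (Ghosal, Ghosh, and van der Vaart 2000). At $\beta=\nu$, the unknown partition therefore costs at most a constant factor in the rate.

The proof tiles the domain away from $\mathcal B^*$ by dyadic squares and conditions on everything outside one square. The large prior cost of locating the boundary then cancels. A cluster may still enter the square through its bridge, carrying a GP that has been fitted to outside data. We control this GP by showing that its conditional mean has low metric entropy inside the square.

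For the unpruned graphs we need a connectivity condition, similar to one in Huang and Sang (2025).

*Assumption C.* There is a constant $C_C\ge1$ such that, for each $a$ and all small $u$, the set $\{s\in\mathcal D_a^*:\operatorname{dist}(s,\mathcal B^*)\ge C_Cu\}$ is nonempty and lies in one path component of $\{s\in\mathcal D_a^*:\operatorname{dist}(s,\mathcal B^*)\ge u\}$.

*Theorem 2 (Contraction on standard graphs).* Suppose that Assumptions D, T, P, and C hold and that $\mathcal G$ is standard. Fix $c\in[0,1)$, let $k^*\le\bar k_n\le\log n$, and use uniform weights on $L=\lceil n^{\nu/(2\nu+2)}\rceil$ neighbors. Then, for some constant $M$,

$$
\Pi_n\big\{d_1(p,p^*)>Mn^{-\min(2\beta,\nu)/(4\nu+4)}(\log n)^{3/2}\mid\mathbf y,\mathcal S\big\}\to0\quad\text{almost surely.}
$$

This rate is polynomially faster than (1) for all $\beta\le\nu$, because

$$
\frac{\beta}{8\nu+8-4\beta}\le\frac{\beta}{4\nu+8}<\frac{\min(2\beta,\nu)}{4\nu+4}.
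$$

## 3. Conclusions and Discussion

On a suitably pruned graph, the SPGP estimates a piecewise smooth conditional density with the exponent that is optimal for a globally smooth one. On the standard graphs, averaging over many neighbors can replace the counting assumption, at a slower rate.

We have not proved the minimax rate on the unpruned graphs, or for a fixed $c$. Both theorems use compactly supported hyperpriors, whereas LSM allow light unbounded tails. The theorems also concern the density only. After pruning, one true region may need many clusters, so the clusters should not be read as estimates of the regions. Whether the logarithm for $\beta<\nu$ is necessary for this prior remains open.

## Supplementary Materials

Throughout, $n$ is large and $t=\nu+1\ge2$. Chernoff bounds on a grid and the Borel–Cantelli lemma give an $r\asymp r_n$ such that, almost surely for all large $n$,

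$$
\text{every axis-parallel square in $\mathcal D$ of side $u\ge r$ contains between $nu^2/C$ and $Cnu^2$ sites.}\tag{S1}
$$

We work on this event. In Sections S2–S4, probabilities are conditional on the sites.

### S1. Proofs of Propositions 1 and 2

*Lemma 1.* For a standard graph there is $r'\asymp r_n$, with $r'\ge 2r$, such that the following holds almost surely for large $n$. Every path-connected $\Gamma\subset\mathcal D$ has a connected vertex set $V(\Gamma)$ that contains all sites within $2r$ of $\Gamma$ and lies within $r'$ of $\Gamma$.

*Proof.* Two sites $s,s'$ at distance less than $\gamma_n$ are joined by a path inside the disc with diameter $[s,s']$. This is immediate for the radius graph. For the Delaunay graph we use the path of Dobkin, Friedman, and Supowit (1990), formed by the sites whose Voronoi cells meet the segment. Each of these sites is within $\min(|v-s|,|v-s'|)$ of some $v\in[s,s']$, so it lies in the disc. In particular, no edge of the path was removed.

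Divide $\mathcal D$ into equal square cells whose side is deterministic, of order $r_n$, and less than $\gamma_n/3$. Any $m$ given cells are all empty with probability at most $n^{-m/C}$. Hence there is a fixed $m$ such that, for any fixed $W$, eventually no $W\times W$ array of cells contains $m$ empty ones.

Take two sites within $4r$ of each other. Surround them by $m$ disjoint concentric square frames of cells, intersected with $\mathcal D$, each thicker than $\gamma_n$ and all of diameter $O(r_n)$. One frame has no empty cell. Its cells are connected through shared sides, since a small frame crosses at most two adjacent sides of $\mathcal D$. By the first paragraph, its sites are joined by paths near the frame.

The graph is connected and no edge jumps over the frame, so both given sites have paths to the frame from inside. They are thus joined within distance $O(r_n)$. Finally, every point of $\Gamma$ is within $\sqrt2r$ of a site, and chaining these short paths along $\Gamma$ proves the lemma. ∎

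*Lemma 2.* In the same setting, there are a dyadic $b\asymp r_n$ and a partition of $\mathcal S$ into connected blocks $V_{\mathbf x}$, indexed by $\mathbf x\in\mathcal X=b\mathbb Z^2\cap(0,1)^2$. Each $V_{\mathbf x}$ lies within $O(r_n)$ of $\mathbf x$, and the blocks of lattice neighbors are joined by an edge.

*Proof.* Take $b\in[20r',40r')$. Start with the disjoint sets $H_{\mathbf x}$ that Lemma 1 gives for the discs of radius $3r'$ about the points $\mathbf x$. For neighbors $\mathbf x,\mathbf x'$, take a shortest path from $H_{\mathbf x}$ to $H_{\mathbf x'}$ within $V([\mathbf x,\mathbf x'])$, and add its inner vertices to one of the two sets. These additions do not conflict: the $r'$-neighborhoods of distinct segments meet only within $3r'$ of a common endpoint, where every site already belongs to that endpoint's set.

By Lemma 1, each remaining site has a path of diameter $O(r_n)$ to an assigned vertex. Color the dyadic squares of side $b$ with boundedly many colors, so that paths starting in distinct squares of one color cannot meet. Treat the colors in turn. Follow each path until it first reaches an assigned vertex, and add the traversed vertices to that vertex's block.

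In each round, a newly assigned vertex is within $O(r_n)$ of a vertex that belonged to its block before the round. The number of rounds is bounded, which proves the claim. ∎

*Proof of Proposition 1.* The lattice $\mathcal X$ has $m=1/b-1\equiv3\pmod4$ rows and columns. Color red the first column and rows $1,5,\dots$ without their last points. Color blue the last column and rows $3,7,\dots$ without their first points.

Both color classes are connected, and each of the other $(m-1)(m-2)/2\asymp n/\log n$ points is adjacent to both. By Lemma 2, every coloring of these points gives a different contiguous partition of $\mathcal S$ into two clusters. ∎

*Proof of Proposition 2.* For a dyadic $Q$ with $\ell_Q\ge2b$, let $\mathcal X_Q$ be the lattice points in its interior, and put $A_Q=\bigcup_{\mathbf x\in\mathcal X_Q}V_{\mathbf x}$. The *cross* of $Q$ consists of the points of $\mathcal X_Q$ on its two midlines. Thus $\mathcal X_Q$ is the disjoint union of this cross and the interior lattice points of the four children of $Q$.

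Join lattice neighbors within each cross. For each $Q\ne\mathcal D$, add the *link* of $Q$: the lattice edge that extends its horizontal midline to the vertical midline of its parent. The result is a spanning tree of $\mathcal X$ in which only the link of $Q$ leaves $\mathcal X_Q$.

Retain the following edges of $\mathcal G$:

- all edges inside a block;
- one edge between $V_{\mathbf x}$ and $V_{\mathbf x'}$ for each edge $\mathbf x\mathbf x'$ of this tree;
- all edges with both ends outside $\bigcup_{\ell_Q=\ell_0}A_Q$.

Take $C_N$ so large that $\rho\ge2b$ and each $V_{\mathbf x}$ lies within $\rho$ of $\mathbf x$. Then (N1) holds.

Inside $A_Q$, all edges between blocks are bridges. A contiguous partition into two clusters therefore cuts either one such bridge or edges of a single block. Blocks have $O(\log n)$ sites, so there are at most $n+n2^{C\log n}$ such partitions. This gives (N2).

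For (N3), no removal is needed if $u\ge\ell_Q$. Otherwise take a dyadic $u'\in[u,2u)$. Within $\mathcal X_Q$, remove the links of the squares of side $u'$ and the tree edges incident to $u'\mathbb Z^2$. These correspond to $O(\ell_Q^2/u^2)$ bridges, and every remaining lattice component lies in a closed square of side $u'$. ∎

### S2. Auxiliary Results

**Matérn processes.** Under Assumption P, the Matérn spectral densities are uniformly comparable to $(1+|\omega|^2)^{-t}$. Their reproducing kernel Hilbert space (RKHS) norms are therefore uniformly equivalent to the norm $\|\cdot\|_t$ of $H^t(\mathbb R^2)$. There is also one Matérn covariance $\bar K$ such that $\bar K-K$ is nonnegative definite for every prior covariance $K$.

Call a centered GP *dominated* if its covariance has this last property. A prior process, given its parameters, is dominated. It remains so after it is conditioned on noisy observations and centered.

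For dyadic $u$, let $P_u$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil t\rceil$ on each dyadic square of side $u$. Sobolev embedding and the Bramble–Hilbert lemma (for fractional orders, Dupont and Scott 1980) give $\sup_B|f-P_uf|\le Cu^{t-1}|f|_{H^t(B)}$ on each such square $B$. Summing this bound, and using Taylor's theorem for $w_a^*$, we get

$$
\sum_{\ell_B=u}\sup_B|f-P_uf|^2\le Cu^{2\nu}\|f\|_t^2,\qquad \|w_a^*-P_uw_a^*\|_\infty\le Cu^\beta. \tag{S2}
$$

Let $\mu$ be the counting measure on $\mathcal S$ plus $n$ times Lebesgue measure on $\mathcal D$. Let $u_0$ and $u_1$ be the largest dyadic numbers not exceeding $n^{-1/(2t)}$ and $n^{-2/(2t+1)}$, respectively. Both are of larger order than $r_n$.

*Lemma 3.* Let $W_j$ be independent dominated processes, and let $\mu_j\le\mu$ be measures with total masses summing to $m$. For dyadic $u\ge r$, put $Z=\sum_j\int(W_j-P_uW_j)^2d\mu_j$. Then, for all $x>0$,

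$$
\mathbb EZ\le Cmu^{2\nu},\qquad \mathbb P\{Z>C(mu^{2\nu}+nu^{2t}x)\}\le e^{-x}.
$$

*Proof.* The variance of a linear functional of $W_j$ is the supremum of its square over the RKHS unit ball, and this ball lies in a fixed ball of $H^t$. By (S2), the remainder has pointwise variance at most $Cu^{2\nu}$. Since $\mu(B)\le Cnu^2$, (S2) also bounds the norm of its covariance operator in $\bigoplus_jL^2(\mu_j)$ by $Cnu^{2t}$. Gaussian concentration of the norm gives the tail bound. ∎

The next lemma is a finite-dimensional form of the link between entropy and small balls (Kuelbs and Li 1993).

*Lemma 4.* Let $\ell\le1$ and $m\ge1$, and let at most $Cn\ell^2$ sites be divided into clusters. Suppose that, for each dyadic $u\in[u_0,1]$, there are at most $C(m+\ell^2/u^2)$ nonempty intersections of a cluster with a dyadic square of side $u$. Let $x\ge1$ satisfy $m\log n+\ell^2n^{1/t}\le Cx$.

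Then there is a set $\mathcal N$ of at most $e^{Cx}$ vectors, depending only on the clusters and $x$, with the following property. If $X$ is obtained by evaluating independent dominated processes on the respective clusters, then

$$
\mathbb P\{\operatorname{dist}(X,\mathcal N)>C\sqrt x\}\le e^{-x},\qquad \mathbb P(|X|\le C\sqrt x)\ge e^{-Cx}.
$$

*Proof.* Let $\Sigma$ be the covariance of $X$ when every process has covariance $\bar K$. We first show that $\log\det(I+\Sigma)\le Cx$.

Put $J=\ell^2/u_0^2$. At scale $u=2^iu_0\le1$, the vectors that are polynomial on each intersection form a space of dimension at most $D_i=\lceil C(m+J4^{-i})\rceil$. By Lemma 3, the expected squared distance to this space is at most $CJ4^{i\nu}$. The same quantity therefore bounds the sum of the eigenvalues of $\Sigma$ after the largest $D_i$.

Let $i_0\ge0$ be the first index with $J4^{-i_0}\le m$. The largest $D_{i_0}$ eigenvalues are at most $Cn$, so they contribute at most $Cm\log n$ to the log determinant. Those after the first $D_0$ contribute at most $CJ$. For $i<i_0$, concavity bounds the contribution of the indices in $(D_{i+1},D_i]$ by

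$$
D_i\log\big(1+CJ4^{(i+1)\nu}/D_i\big)\le CJ4^{-i}(1+i).
$$

Summing proves the bound.

For general dominated processes, the covariance of $(I+\Sigma)^{-1/2}X$ has norm at most one and trace at most $\log\det(I+\Sigma)$. With probability at least $1-e^{-x}$, $X$ thus lies in the ellipsoid with semiaxes $C\sqrt{x(1+\lambda)}$, where $\lambda$ ranges over the eigenvalues of $\Sigma$.

On this ellipsoid, the coordinates with $\lambda\le1$ have joint norm $O(\sqrt x)$. A volume comparison covers the other coordinates by $\prod_{\lambda>1}3\sqrt{1+\lambda}\le e^{Cx}$ balls of radius $C\sqrt x$. This gives $\mathcal N$. One of the resulting balls has probability at least $e^{-Cx}$, and Anderson's inequality gives the same bound for the centered ball. ∎

*Lemma 5.* Let $0<u\le v\le C$, and take a disc of radius $v$ centered in $\mathcal D$. There is an $f$ with $|f-w_a^*|\le Cu^\beta$ on the part of the disc in $\mathcal D$, and $\|f\|_t^2\le C(1+v^2u^{2\beta-2t})$. If $u=v$, one can take $\|f\|_t\le C$.

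*Proof.* Extend $w_a^*$ to $\mathbb R^2$ with bounded Hölder norm. Let $q$ be its Taylor polynomial at the center, multiplied by a fixed smooth cutoff that equals one on a large neighborhood of $\mathcal D$. If $u=v$, take $f=q$.

Otherwise, multiply $w_a^*-q$ by a cutoff at scale $v$ that equals one on the disc. The product $g$ has bounded $C^\beta$ norm and support of area $O(v^2)$. Convolve it at bandwidth $u$ with a smooth, compactly supported kernel of order greater than $\beta$. The result satisfies $\|g_u-g\|_\infty\le Cu^\beta$, and $\|g_u\|_j\le Cvu^{\beta-j}$ for $j=\lfloor t\rfloor$ and $j=\lceil t\rceil$, both of which exceed $\beta$. Interpolate between these two norms and take $f=q+g_u$. ∎

The following lemma controls the influence of data outside a square.

*Lemma 6.* Fix $\zeta>2/(2t+1)$, and let $Q$ satisfy (N1). Consider all functions

$$
\bar w=\sum_{s_i\notin A_Q}a_iK(\cdot-s_i),\qquad \sum_i|a_i|\le Cn,\qquad\|\bar w\|_t^2\le Cn,
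$$

where $K$ is any prior covariance. They satisfy $\int(\bar w-P_u\bar w)^2d\mu\le Cn^\zeta$ for dyadic $u\in[r,u_1]$. Their restrictions to $A_Q$ are covered by $\exp(n^\zeta)$ Euclidean balls of radius $Cn^{\zeta/2}$.

*Proof.* By (S2), the integral is at most $Cn^2u^{2t}\le Cn^{2/(2t+1)}$.

Choose $\vartheta>0$ with $\vartheta+2/(2t+1)<\zeta$. Starting from $\mathcal D$, repeatedly quarter each square $B$ for which

$$
\ell_B>\max\{u_1,\ n^{-\vartheta}\operatorname{dist}(B,\partial Q)\}.
$$

A terminal square of side $u$ lies within $Cun^\vartheta$ of $\partial Q$, so there are at most $Cn^\vartheta/u$ of them. The total number of terminal squares is at most $Cn^\vartheta/u_1$. On those of side $u_1$, the first claim bounds the error of polynomial approximation.

A larger terminal square $B$ has $\operatorname{dist}(B,\partial Q)\ge n^\vartheta\ell_B>2\rho$. If it meets $A_Q$, then by (N1) it lies inside $Q$ and is at distance at least $n^\vartheta\ell_B/2$ from every site outside $A_Q$.

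The series expansion of the Bessel function shows that the derivatives of $K$ of order $j$ are at most $C_j|s|^{-j}$ for $0<|s|\le2$. The Taylor polynomial of $\bar w$ of degree $j-1$ therefore has error at most $C_jn^{1-j\vartheta}$ on $B$. This is at most $1/n$ for a fixed $j>2/\vartheta$.

All restrictions to $A_Q$ are thus within $Cn^{\zeta/2}$ of one linear space of dimension at most $Cn^\vartheta/u_1$. Their norms are at most $Cn$, because $\|\bar w\|_\infty\le C\|\bar w\|_t$. A unit net of the relevant ball in this space has log cardinality at most $Cn^\vartheta u_1^{-1}\log n\le n^\zeta$. ∎

**Likelihood ratios and tests.** Consider two laws of independent normal responses, with means $m_i,m_i'$ and variances $\tau_i^2,\tau_i'^2$ in the interval of Assumption P. Put $\delta_i=|m_i-m_i'|+|\tau_i-\tau_i'|$. The Hellinger and $L^1$ distances between the $i$th marginals are both comparable to $\min(1,\delta_i)$. Let $H^2$ be the sum of the squared marginal Hellinger distances, and let $\Lambda$ denote the likelihood ratio against the true law $P^*$. We use two standard facts.

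(E) Suppose that $\sum_i\delta_i^2\le Cx$, relative to the truth, on a set $\mathcal K$ of prior mass at least $e^{-Cx}$. Then $\int\Lambda\,d\Pi\ge e^{-C'x}$ with $P^*$-probability at least $1-e^{-x}$.

Indeed, a Gaussian integral gives $\mathbb E^*\Lambda^{-a}\le e^{Cx}$ on $\mathcal K$ for a small fixed $a>0$. Apply Jensen's inequality to the prior normalized on $\mathcal K$, and then Markov's inequality.

(H) There is a universal $c_0>0$ with the following property. For any product law $P_1$, some test has both error probabilities at most $\exp\{-c_0H^2(P^*,P_1)\}$ for testing $P^*$ against all product laws $P$ with $H(P,P_1)\le c_0H(P^*,P_1)$. This is the Le Cam–Birgé test; see Ghosal and van der Vaart (2007, Lemma 2).

### S3. Proof of Theorem 1

Choose $\zeta>2/(2t+1)$ such that

$$
\eta+\zeta/2<1/(2\beta+2). \tag{S3}
$$

Fix a dyadic $u_2\asymp r_n$, and call the dyadic squares of side $u_2$ *cells*. We take $u_2/r_n$ so large that $u_2\ge\max(\rho,r)$, that the $L$ nearest sites of any point are within $u_2$ of it, and that

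$$
n\int_B\min(1,|q(s)|+v)\,ds\le C\sum_{s_i\in B}\min(1,|q(s_i)|+v) \tag{S4}
$$

for every cell $B$, every $v\ge0$, and every polynomial $q$ of degree at most $\lceil t\rceil$. To obtain (S4), note that $|\nabla q|\le Cu_2^{-1}\sup_B|q|$ on $B$. Hence $|q|\ge\frac12\sup_B|q|$ on a subsquare of side $u_2/C$, to which (S1) applies.

Write $\Delta(s)=\int|p(y\mid s)-p^*(y\mid s)|\,dy$.

*Lemma 7 (Local contraction).* Let $Q$ be a dyadic square of side $\ell\in[u_2,\ell_0]$ with $Q^+\cap\mathcal B^*=\emptyset$. Put $x=n\epsilon_n^2\ell^2+n^\zeta$. Uniformly in $Q$,

$$
\mathbb E^*\,\Pi_n\Big\{\int_Q\Delta(s)\,ds>C\ell\sqrt{x/n}\ \Big|\ \mathbf y,\mathcal S\Big\}\le10e^{-x}+e^{-n}.
$$

*Proof.* The connected set $Q^+$ lies in one true region $\mathcal D_a^*$. Write $A=A_Q$, and let $e_Q$ be the edge leaving $A$. We have $|A|\le Cn\ell^2$ and $\ell^2n^{1/t}\le x$.

*Step 1: Conditioning on the outside.* Every spanning tree contains $e_Q$ and restricts to a spanning tree of $A$. Let $F$ be the set of removed edges that lie inside $A$ or equal $e_Q$. Let $o$ record the tree, the other removed edges, and the parameters $(\sigma_0^2,\phi_0,\tau_0^2)$ of the cluster containing the outer endpoint of $e_Q$.

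The partition of $\mathcal S\setminus A$ depends only on $o$. The set $F$ divides $A$ into a possibly empty part $\mathcal S_0$ of the outer cluster and further clusters $\mathcal S_1,\dots,\mathcal S_{|F|}$. Put $\theta=(w_j,\tau_j)_{j=0}^{|F|}$. After the other clusters are integrated out, the posterior of $(o,F,\theta)$ is proportional to

$$
\Pi_{\rm out}(do)\;v_o(F)\;\Pi_{o,F}(d\theta)\;\Lambda_A(F,\theta). \tag{S5}
$$

Here $\Lambda_A$ is the likelihood ratio of the responses in $A$. The probability measures $\Pi_{\rm out}$ and $\Pi_{o,F}$ depend on the responses only through those outside $A$. Under $\Pi_{o,F}$, the clusters $j\ge1$ have their independent priors, and $w_0$ is its prior process conditioned on the outside responses of its cluster.

The factor $v_o(F)$ is the ratio of the prior weights of the removed edge set with and without $F$. A particular set of $m$ removed edges has prior weight proportional to $n^{-\kappa m}/\binom{n-1}{m}$. Hence

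$$
n^{-(\kappa+1)|F|}\le v_o(F)\le n^{-(\kappa-1)|F|},\qquad \sum_{|F|=m}v_o(F)\le n^{-(\kappa-2)m}. \tag{S6}
$$

Except with probability $e^{-n}$, the outside responses have squared norm at most $Cn$. Fix such responses. Then $w_0=\bar w+W_0$, where $W_0$ is dominated. The kriging mean $\bar w$ has coefficient vector $\mathbf a=(\mathbf K+\tau_0^2I)^{-1}\mathbf y_0$, where $\mathbf y_0$ and $\mathbf K$ are the outside responses and covariance matrix of that cluster. We have

$$
\|\mathbf a\|_1\le\sqrt n\,|\mathbf y_0|/\tau_0^2\le Cn,\qquad \mathbf a^{\mathsf T}\mathbf K\mathbf a\le|\mathbf y_0|^2/\tau_0^2\le Cn .
$$

Thus Lemma 6 applies to $\bar w$, uniformly in $o$.

Lemma 4 applies to $\mathcal S_0,\dots,\mathcal S_{|F|}$ with $m=|F|+1$. Indeed, removing the bridges in (N3) as well leaves at most $|F|+C(1+\ell/u)^2$ pieces, and each meets boundedly many squares of side $u$.

*Step 2: The normalizing constant.* We choose a set $F_0$ of bridges that contains $e_Q$, together with an approximating function $f_j$ for each resulting cluster.

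If $\beta<\nu$, put $h=\epsilon_n^{1/\beta}$, so that $h^{-2}\log n=n\epsilon_n^2$. Let $F_0$ consist of $e_Q$ and the bridges in (N3) for $u=h$. Apply Lemma 5 to each cluster with $u=v=C_Nh$.

If $\beta=\nu$, let $F_0=\{e_Q\}$. Apply Lemma 5 with $v=3\ell$ and $u=\min(v,u_0)$.

In both cases,

$$
|F_0|\log n+\sum_j\|f_j\|_t^2+\sum_j\sum_{s_i\in\mathcal S_j}\{f_j(s_i)-w_a^*(s_i)\}^2\le Cx .
$$

By the Cameron–Martin inequality, shifting the centered ball in Lemma 4 by the $f_j$ reduces its probability by a factor of at most $e^{Cx}$. Requiring $|\tau_j^2-\tau_a^{*2}|\le1/n$ for all $j$ costs another such factor. Fact (E) therefore applies.

The set $F_0$ belongs to every spanning tree. It leaves $\mathcal S_0$ empty, so $\int\Lambda_A\,d\Pi_{o,F_0}$ does not depend on $o$. By (E) and (S6), there is a constant $C_1$ such that the total mass of (S5) is at least $e^{-C_1x}$, except with probability $e^{-x}$.

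Put $x'=(C_1+1)x$ and $U=x'/\{(\kappa-2)\log n\}$. By (S6),

$$
\sum_Fv_o(F)\le2,\qquad\sum_{|F|>U}v_o(F)\le2e^{-x'}. \tag{S7}
$$

*Step 3: Cells near cluster boundaries.* Let $|F|\le U$. Call a cell in $Q$ *pure for $j$* if all sites within $u_2$ of it belong to $\mathcal S_j$. We claim that the cells in $Q$ that are not pure have total area at most

$$
Cr_n\ell\sqrt{1+|F|}\le C\ell\sqrt{x/n}. \tag{S8}
$$

Call a dyadic $B\subset Q$ of side at least $u_2$ *intact* if no edge of $F$ has both ends in $A_B$. By (N1), $A_B$ then lies in one cluster, and at most $|F|$ squares of each side fail to be intact.

There are consequently at most $\min(1+4|F|,\ell^2/u^2)$ maximal intact squares of side $u$. Their sides sum to at most $C\ell\sqrt{1+|F|}$. Within an intact $B$, every cell farther than $2u_2$ from $\partial B$ is pure, so the other cells of $B$ have area at most $Cu_2\ell_B$. The cells that are not intact have area at most $u_2^2\min(|F|,\ell^2/u_2^2)\le u_2\ell\sqrt{|F|}$. This proves (S8).

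*Step 4: One test for all outside configurations.* A partition of $A$ arising from $|F|\le U$ is the common refinement of at most $U$ contiguous partitions into two clusters. By (N2), there are at most $e^{Cx}$ possibilities over all spanning trees, including the choice of $\mathcal S_0$.

For each possibility, form mean vectors by adding a point of the net in Lemma 4 to a center from Lemma 6, the latter set to zero outside $\mathcal S_0$. Take the cluster variances from a grid of spacing $1/n$. This gives at most $e^{Cx}$ product laws, which we call *centers*. The collection does not depend on $o$.

Put $g_j=w_j-w_a^*$, and let $\mu_j$ be the restriction of $\mu$ to the cells that are pure for $j$. Call $(F,\theta)$ *regular* if its law is within $H$-distance $C_2\sqrt x$ of a center and

$$
\sum_j\int(g_j-P_{u_2}g_j)^2\,d\mu_j\le C_2x. \tag{S9}
$$

The measures $\mu_j$ have total mass at most $Cn\ell^2$. Also $u_2^\nu\le u_2^\beta\le\epsilon_n$ and $nu_2^{2t}\le1$. Lemmas 3 and 4, used at level $x'$, together with Lemma 6 and (S2), therefore show that for large $C_2$,

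$$
\Pi_{o,F}(\text{not regular})\le2e^{-x'}\qquad\text{whenever }|F|\le U. \tag{S10}
$$

Take the maximum of the tests (H) over all centers at distance at least $(C_3-C_2)\sqrt x$ from $P^*$. For large $C_3$, this is a test $\psi$ based on the responses in $A$ with $\mathbb E^*\psi\le e^{-x}$. It satisfies $\mathbb E_{F,\theta}(1-\psi)\le e^{-x'}$ at every regular parameter with $H(P_{F,\theta},P^*)>C_3\sqrt x$.

Let $G$ be the event that $|F|\le U$, that $(F,\theta)$ is regular, and that $H(P_{F,\theta},P^*)\le C_3\sqrt x$. Apply Fubini's theorem to the numerator in (S5). Step 2, (S7), and (S10) then give, conditionally on the outside responses,

$$
\mathbb E^*\Pi_n(G^c\mid\mathbf y,\mathcal S)\le2e^{-x}+e^{C_1x}\{2e^{-x'}+2(2e^{-x'}+e^{-x'})\}=10e^{-x}.
$$

*Step 5: The integrated loss.* On a cell that is pure for $j$, the density $p(\cdot\mid s)$ is normal with mean $w_j(s)$ and variance $\tau_j^2$. Hence $\Delta(s)\le C\min(1,|g_j(s)|+|\tau_j-\tau_a^*|)$ there. Apply (S4) to $P_{u_2}g_j$ on each pure cell to obtain

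$$
n\int_{\text{pure cells}}\Delta\le C\sum_j\sum_{s_i\in\mathcal S_j}\min(1,|g_j(s_i)|+|\tau_j-\tau_a^*|)+C\sum_j\int|g_j-P_{u_2}g_j|\,d\mu_j .
$$

On $G$, the Cauchy–Schwarz inequality bounds both terms by $C\ell\sqrt{nx}$. The first bound uses $H\le C_3\sqrt x$, and the second uses (S9). On the other cells we use $\Delta\le2$ and (S8). ∎

*Completion of the proof.* Let $\mathcal W$ be the family of maximal squares that satisfy the conditions of Lemma 7. Their interiors are disjoint, so $\sum_{\mathcal W}\ell_Q^2\le1$ and $|\mathcal W|\le n$.

If $Q\in\mathcal W$ has side $u<\ell_0$, then its parent is within $\rho\le u$ of $\mathcal B^*$. By Assumption T there are at most $C/u$ such squares. Therefore

$$
\sum_{Q\in\mathcal W}\ell_Q\le\ell_0^{-1}+C\log n\le C(n^\eta+\log n).
$$

The cells not covered by $\mathcal W$ are within $\rho$ of $\mathcal B^*$ and have total area $O(r_n)$.

By Lemma 7, outside an event of expected posterior probability at most $11n\exp(-n^\zeta)$,

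$$
d_1(p,p^*)\le Cr_n+C\sum_{Q\in\mathcal W}\big(\ell_Q^2\epsilon_n+\ell_Qn^{(\zeta-1)/2}\big)
\le C\big\{r_n+\epsilon_n+(n^\eta+\log n)n^{(\zeta-1)/2}\big\}.
$$

Since $\epsilon_n\ge n^{-1/2+1/(2\beta+2)}$, (S3) shows that the right side is at most $M\epsilon_n$. The Markov inequality and the Borel–Cantelli lemma give almost sure convergence.

The constants depend on the truth only through $\beta$ and $C_T$, and the design events do not involve the truth. This gives the uniform statement. The distribution of $\mathcal T$ was never used. ∎

### S4. Proof of Theorem 2

Put $\bar\epsilon=u_0^\beta+L^{-1/2}\asymp n^{-\min(2\beta,\nu)/(4\nu+4)}$ and $x=n\bar\epsilon^2$. Then $x\ge n/L\asymp n^{1/2+1/(2t)}$. By (S1), the $L$ nearest sites of any point lie within $R=C\sqrt{L/n}$ of it. Thus

$$
\int_{\mathcal D}\alpha_i(s)\,ds\le C/n,\qquad \sum_i\alpha_i(s)^2=1/L,\qquad R/u_0\le CL^{-1/2}. \tag{S11}
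$$

*Step 1: The normalizing constant.* Apply Lemma 1 to the path components in Assumption C, with $u=2r'$. This gives one connected vertex set inside each true region. Grow these sets to a contiguous partition $\pi_0$ with $k^*$ clusters.

Only the $O(nr_n)$ sites within $Cr_n$ of $\mathcal B^*$ can be mislabeled. Edges have length $O(r_n)$ and degrees are $O(\log n)$, so the number $m$ of edges between clusters is $O(nr_n\log n)$. With probability at least $n^{-2m}$, these are the $m$ heaviest edges. Kruskal's algorithm then spans each cluster before it joins any two, so removing $k^*-1$ tree edges yields $\pi_0$. Consequently,

$$
\Pi(\pi_0)\ge n^{-2m-k^*}(1-c)^{k^*}/\log n\ge e^{-Cx}.
$$

Apply Lemma 5 with $v=2$ and $u=u_0$, and apply Lemma 4 to the clusters of $\pi_0$ with $\ell=1$. Shift the ball and restrict the variances as in Step 2 of Lemma 7. The mislabeled sites add only $O(nr_n)$ to $\sum_i\delta_i^2$. By (E), the normalizing constant is at least $e^{-C_1x}$, except with probability $e^{-x}$.

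Put $x'=(C_1+1)x$ and $g_{ja}=w_j-w_a^*$. By Lemma 3 and (S2), outside a set of prior mass at most $e^{-x'}\log n$,

$$
\int(g_{ja}-P_{u_0}g_{ja})^2d\mu\le Cx\qquad\text{for all }j,a. \tag{S12}
$$

*Step 2: A test that needs no counting.* We build the test from a concentrated linear estimator, following the approach of Giné and Nickl (2011). Let $w^*$ be the true mean, put $e_i=y_i-w^*(s_i)$, and let $v_n$ be a large multiple of $\sqrt{\log n}$. Define

$$
\widehat\Psi(s,\omega)=\sum_i\alpha_i(s)\exp(\mathrm i\omega e_i),
$$

as an element of $L^2(\mathcal D\times[-v_n,v_n])$. Under any parameter $\theta$, which now includes the partition, its mean $\Psi_\theta$ is the Fourier transform of

$$
q_\theta(\cdot\mid s)=\sum_i\alpha_i(s)\,\varphi\{\cdot\,;w_{z_i}(s_i)-w^*(s_i),\tau_{z_i}^2\}.
$$

Write $\Psi_*$ and $q_*$ for the same quantities under the truth.

By (S11), $\mathbb E_\theta\|\widehat\Psi-\Psi_\theta\|^2\le2v_n/L$. Jensen's inequality and (S11) show that $\widehat\Psi$ is a Lipschitz function of $(e_i)$ with constant $C(v_n^3/n)^{1/2}$. Gaussian concentration therefore gives

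$$
P_\theta(\|\widehat\Psi-\Psi_\theta\|>b_n)\le e^{-x'},\qquad b_n=Cv_n^{3/2}\bar\epsilon,
$$

for every $\theta$, and also under the truth.

The test $\mathbb 1(\|\widehat\Psi-\Psi_*\|>b_n)$ thus has both errors at most $e^{-x'}$ against $\{\|\Psi_\theta-\Psi_*\|>2b_n\}$. By Step 1 and Fubini's theorem, both (S12) and $\|\Psi_\theta-\Psi_*\|\le2b_n$ hold outside an event of expected posterior probability $O(e^{-x}\log n)$. We bound the loss when they hold.

The variances are bounded below, so frequencies beyond $v_n$ contribute at most $n^{-2}$ to the squared $L^2$ distance. The Plancherel and Cauchy–Schwarz inequalities give

$$
\int_{\mathcal D}\int_{-v_n}^{v_n}|q_\theta(e\mid s)-q_*(e\mid s)|\,de\,ds\le C\bar\epsilon\log n. \tag{S13}
$$

*Step 3: From sites to new locations.* Points within $R$ of $\mathcal B^*$ contribute $O(R)=O(\bar\epsilon)$ to the loss. At any other point $s$, $q_*(\cdot\mid s)$ is the true residual density, which has mass at most $1/n$ outside $[-v_n,v_n]$. The $L^1$ distance between two densities is twice the integral of the positive part of their difference. It therefore suffices to compare residual densities on this interval.

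Let $\chi$ denote truncation to $[-2v_n,2v_n]$. For any means $m,m'$,

$$
\int_{-v_n}^{v_n}|\varphi(e;m,\tau^2)-\varphi(e;m',\tau^2)|\,de\le C|\chi(m)-\chi(m')|+1/n .
$$

Together with (S13), this yields

$$
d_1(p,p^*)\le C\bar\epsilon\log n+C\sum_{j,a}\int_{\mathcal D}\sum_i\alpha_i(s)\,\big|\chi\{g_{ja}(s)\}-\chi\{g_{ja}(s_i)\}\big|\,ds. \tag{S14}
$$

By (S11) and (S12), replacing $g_{ja}$ by $P_{u_0}g_{ja}$ changes each integral by at most $C\bar\epsilon$. Points within $R$ of the grid of spacing $u_0$ contribute at most $Cv_nR/u_0$.

Any other point $s$ lies in the same square as all its neighbors, and $P_{u_0}g_{ja}$ is a polynomial $q$ on that square. The intermediate value theorem gives

$$
|\chi\{q(s)\}-\chi\{q(s_i)\}|\le\int_{-2v_n}^{2v_n}\mathbb 1\big[\operatorname{dist}(s,\{q=v\})\le R\big]\,dv .
$$

Constant polynomials contribute nothing. For a nonzero polynomial of bounded degree, the $R$-neighborhood of its zero set has area at most $C(Ru+R^2)$ within a disc of radius $u$ (Wongkew 1993). Summing over the $u_0^{-2}$ squares gives a contribution of at most $Cv_nR/u_0$.

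By (S11), each integral in (S14) is at most $Cv_n\bar\epsilon$. There are at most $k^*\log n$ of them, so $d_1(p,p^*)\le C\bar\epsilon(\log n)^{3/2}$. The exceptional expected posterior probabilities are summable, which gives almost sure convergence. ∎
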